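\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,enumerate}
\allowdisplaybreaks

\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\xP{{\mathbb P}}
\def\X{{\bf X}}
\def\D{{\bf D}}
\def\one{{\bf 1}}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{prpstn}[thrm]{Proposition}
\newtheorem{crllr}[thrm]{Corollary}
\newtheorem{dfntn}[thrm]{Definition}

\begin{document}

\title[]{Sharp Moment Conditions for Pivotal Regression by Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We strengthen the error bounds of Gautier and Tsybakov (2013) for the Self-Tuned Dantzig estimator. Their bounds are driven by the largest of the $p$ empirical covariances between the regressors and the errors. We show that it suffices to control the $m$th moment of each covariance separately, with $m$ of order $\log(ep/s)$, where $s$ is the sparsity. The errors need not be independent or symmetric, and the design enters only through its $\ell_1$ sensitivity. In particular, $\log p$ is replaced by the optimal $\log(ep/s)$ under arbitrary heteroscedasticity and without a restricted eigenvalue condition. When $s/p$ tends to a constant, we find the exact critical value of $m$, which is determined by a stable law. Above it, the linear program satisfies a dimension-free bound. Below it, every estimator loses a power of $p$ on some design.
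\end{abstract}

\section{Introduction}

Suppose that we observe
\begin{equation}\label{model}
y_i=x_i^T\beta^*+u_i,\qquad i=1,\dots,n,
\end{equation}
with regressors $x_i\in\R^p$, unobserved errors $u_i$, and an unknown vector $\beta^*$ having at most $s$ non-zero entries. The dimension $p$ may exceed $n$. We ask how much has to be assumed about the errors if $\beta^*$ is to be estimated at the best rate by a method that does not use their distribution.

Gautier and Tsybakov (2013) modified the Dantzig selector of Cand\`es and Tao (2007) into a linear program that does not involve the noise level. Their main result, Theorem 5.1, assumes that the observations are independent and the products $x_{ki}u_i$ are symmetric. It bounds the $\ell_1$ error, with probability $1-\alpha$, by a multiple of
\begin{equation}\label{GT}
\frac{1}{\kappa_{1,0}(s)}\sqrt{\frac{Q^*\log(4p/\alpha)}{n}},
\end{equation}
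and it gives the corresponding bound for prediction. Here $Q^*$ bounds the largest of the $p$ empirical second moments of these products, and $\kappa_{1,0}(s)$ is a computable lower bound for the sensitivity $\kappa(s)$ of the design, a notion due to Gautier and Tsybakov (2011). The proof controls the maximum $|\xi|_\infty$ of the scores $\xi_k$, the normalized empirical covariances between regressors and errors. The deterministic analysis of Petersen and Jung (2020) permits any lower bound for $\kappa(s)$ in place of $\kappa_{1,0}(s)$, but for this program it again leads to $|\xi|_\infty$. The factor $\log p$ also appears in the bounds for self-normalized conic estimators, see Belloni, Chernozhukov and Wang (2014) and Belloni et al.\ (2017).

For Gaussian errors the minimax rate contains $\log(ep/s)$ instead. Bellec, Lecu\'e and Tsybakov (2018) attain it by the Lasso and Slope for independent subgaussian errors of known level, and Derumigny (2018) treats Gaussian errors of unknown variance. Minsker, Ndaoud and Wang (2022) allow heavy-tailed i.i.d.\ errors that are independent of a subgaussian design. These results rest on $\ell_2$ conditions modeled on the restricted eigenvalue condition of Bickel, Ritov and Tsybakov (2009). Bellec (2019) bounds localized widths of convex hulls without such a condition, using that the noise is controlled in all directions by the Gram matrix. Under the heteroscedasticity allowed in \eqref{GT} this control is absent, and the scores can be strongly dependent even when the design is orthogonal.

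In this paper, we prove that the same linear program satisfies, conditionally on the design,
\begin{equation}\label{informal}
\ell_1\text{ error}\ \lesssim\ \frac{\max_k(\E|\xi_k|^m)^{1/m}}{\kappa(s)}
\end{equation}
when it is tuned at the level $\kappa(s)$ and $m\ge\max\{2,24\log(p/s)\}$. The maximum is now outside the expectation, and nothing is assumed about the joint law of the scores. More precisely, if $s/p\to\delta\in(0,1)$, there is an explicit exponent $m^*$ such that \eqref{informal} holds for $m>m^*$, whereas for $2\le m<m^*$ every estimator violates it by a power of $p$ on some design. We also show that, under exactly the assumptions of Gautier and Tsybakov (2013), $p$ can be replaced by $p/s$ in \eqref{GT}, up to constants.

The main step is Proposition \ref{key}. Its proof borrows the use of stable random variables from the factorization theory of Rosenthal (1973) and Maurey (1974). The lower bound uses a random embedding of $\ell_q$ into $\ell_1$, an idea going back to Johnson and Schechtman (1982). To our knowledge, neither \eqref{informal} nor the critical exponent was known.

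\section{Notation}

Let ${\bf Y}$ and ${\bf U}$ be the vectors of responses and errors, and let $\X$ be the $n\times p$ matrix whose $i$th row is $x_i^T=(x_{1i},\dots,x_{pi})$. The columns are rescaled by a diagonal matrix $\D$ with entries $d_{kk}>0$, which may depend on $\X$. Put
$$
\Psi_n=\frac1n\D\X^T\X\D,\qquad \xi=\frac1n\D\X^T{\bf U},\qquad \theta^*=\D^{-1}\beta^*.
$$
We write $|v|_q$ for the $\ell_q$ norm of $v$, $J(v)$ for its support, $v_J$ for its restriction to $J$, and $e_k$ for the canonical basis vectors. For an integer $1\le s\le p$, set
\begin{equation}\label{top}
T_s(v)=\max_{|J|\le s}|v_J|_1=\min_{\tau\ge0}\Big\{s\tau+\sum_k(|v_k|-\tau)_+\Big\}
\end{equation}
and $t_s(v)=|v|_1-T_s(v)$. For a random variable $Z$, let $\|Z\|_m=(\E|Z|^m)^{1/m}$ and $\|Z\|_{m,\X}=(\E[|Z|^m\,|\,\X])^{1/m}$. A number $\gamma>0$ is fixed throughout, and
$$
\rho=\frac1{2+\gamma},\qquad C_\gamma=2\gamma+10+\frac4\gamma .
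$$

\section{The Estimator}

Let $\nu>0$ be a tuning parameter, possibly a function of $\X$.

\begin{dfntn}
The Self-Tuned Dantzig estimator at level $\nu$ is $\widehat\beta=\D\widehat\theta$, where $\widehat\theta$ is any measurable minimizer over $\R^p$ of
\begin{equation}\label{LP}
|\theta|_1+\frac{2\gamma+1}{\nu}R(\theta),\qquad
R(\theta)=\Big|\frac1n\D\X^T({\bf Y}-\X\D\theta)\Big|_\infty .
\end{equation}
\end{dfntn}

This is the linear program of Gautier and Tsybakov (2013) after elimination of their scale variable $\sigma$. Their constants are related to ours by $c/r=(2\gamma+1)/\nu$, and their theorem takes $\nu=\kappa_{1,0}(s)$. We write $\Delta=\D^{-1}(\widehat\beta-\beta^*)$. Observe that $R(\theta^*+w)=|\xi-\Psi_nw|_\infty$.

\section{Sensitivity Characteristics}

Consider the cones $C_J=\{v:\ |v_{J^c}|_1\le(1+\gamma)|v_J|_1\}=\{v:\ |v_J|_1\ge\rho|v|_1\}$. The sensitivity of order $s$ and its computable lower bound are
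\begin{align*}
\kappa(s)&=\min_{1\le|J|\le s}\ \min\{|\Psi_nv|_\infty:\ v\in C_J,\ |v_J|_1=1\},\\
\kappa_{1,0}(s)&=\frac1s\min_{k}\ \min\{|\Psi_nv|_\infty:\ v_k=1,\ |v|_1\le(2+\gamma)s\}.
\end{align*}
Proposition 4.2 of Gautier and Tsybakov (2013) states that $\kappa_{1,0}(s)\le\kappa(s)$.

The two can be far apart. If $p\ge2n$ and $s\ge\sqrt n$, then $\kappa_{1,0}(s)=0$ for every design, a limitation of the kind found by Juditsky and Nemirovski (2011). Indeed, the orthogonal projector $\Pi$ onto the kernel of the first $2n$ columns of $\X\D$ has an entry $\Pi_{kk}\ge1/2$. The kernel vector $v=\Pi e_k/\Pi_{kk}$ then has $v_k=1$, $|v|_2^2\le2$ and $|v|_1\le2\sqrt n$.

We first convert both quantities into inequalities for the quadratic form of $\Psi_n$. The first-order argument is close to those used for the compatibility constant by Bellec (2018) and van de Geer (2018).

\begin{lmm}\label{quad}
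For all $v\in\R^p$, provided that the respective denominator is positive,
\begin{align}
T_s(v)&\le\rho|v|_1+\sqrt{v^T\Psi_nv/\kappa(s)},\label{q1}\\
\sqrt s\,|v|_2&\le|v|_1+\sqrt{v^T\Psi_nv/\kappa_{1,0}(s)}.\label{q2}
\end{align}
\end{lmm}

\noindent{\bf Proof.} Let $\phi$ be continuous and positively homogeneous, and suppose that $\Psi_nw\ne0$ for all $w\ne0$ with $\phi(w)\ge0$. Then $w^T\Psi_nw$ is coercive on the closed cone $\{\phi\ge0\}$. If $\{\phi\ge1\}$ is empty, there will be nothing to prove. Otherwise the form attains its minimum $\mu>0$ over this set at some $v$ with $\phi(v)=1$, and
$$
\mu\,\phi(w)_+^2\le w^T\Psi_nw\qquad\text{for all }w.
$$
Suppose that $\phi(v+te_k)\ge1-b|t|$ for all $k$ and all small $t$. Then $\mu(1-b|t|)^2\le\mu+2t(\Psi_nv)_k+t^2(\Psi_n)_{kk}$. Letting $t\to0$ from both sides gives
\begin{equation}\label{first}
|\Psi_nv|_\infty\le b\mu .
\end{equation}

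For \eqref{q1}, take $\phi(w)=|w_J|_1-|w_{J^c}|_1/(1+\gamma)$ with $1\le|J|\le s$. Here $\{\phi\ge0\}=C_J$, we may take $b=1$, and $|v_J|_1\ge1$. Thus $\kappa(s)\le|\Psi_nv|_\infty\le\mu$. Since $|w_J|_1-\rho|w|_1=(1-\rho)\phi(w)$, inequality \eqref{q1} follows.

For \eqref{q2}, take $\phi(w)=\sqrt s|w|_2-|w|_1$. If $\phi(w)\ge0$, then $|w|_1^2\le s|w|_1|w|_\infty$. Dividing $w\ne0$ by an entry of largest modulus, we obtain $|\Psi_nw|_\infty\ge s\kappa_{1,0}(s)|w|_\infty$. Put $b=\sqrt s|v|_\infty/|v|_2$, so that $b\ge\sqrt s|v|_2/|v|_1\ge1$. If $v_k=0$, then $\phi(v+te_k)\ge1-|t|$. If $v_k\ne0$ and $t$ is small, convexity of the Euclidean norm gives
$$
\phi(v+te_k)\ge1+t\,{\rm sign}(v_k)\big(\sqrt s|v_k|/|v|_2-1\big)\ge1-b|t|.
$$
Now \eqref{first} yields $\mu\ge\kappa_{1,0}(s)\sqrt s|v|_2\ge\kappa_{1,0}(s)$.\hfill$\square$
\medskip

Define, for $v,z\in\R^p$,
$$
H(v)=\sqrt{v^T\Psi_nv/\nu},\quad K=\{v:\ |v|_1\le1,\ H(v)\le1\},\quad W(z)=\max_{v\in K}z^Tv .
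$$
Although \eqref{LP} involves a sup-norm, its error is governed by $W(\xi)$, which is at most $|\xi|_\infty$ and can be much smaller. To see this we absorb part of the noise into the parameter, as in the quotient property of Wojtaszczyk (2010). The remaining comparison of objective values is standard, cf.\ Petersen and Jung (2020).

\begin{prpstn}\label{det}
If $\nu\le\kappa(s)$, then for every $\beta^*\in\R^p$,
$$
\max\{|\Delta|_1,H(\Delta)\}\le C_\gamma\big(W(\xi)/\nu+t_s(\theta^*)\big).
$$
\end{prpstn}

\noindent{\bf Proof.} Put $\epsilon=W(\xi)/\nu$. By linear programming duality and the inequality $v^T\Psi_nv\le|v|_1|\Psi_nv|_\infty$,
$$
\min_w\{|\xi-\Psi_nw|_\infty+\nu|w|_1\}=\max\{\xi^Tv:\ |v|_1\le1,\ |\Psi_nv|_\infty\le\nu\}\le\nu\epsilon .
$$
Let $w$ be a minimizer, $\theta=\theta^*+w$ and $b=R(\theta)/\nu$, so that $b+|w|_1\le\epsilon$. From $w^T\Psi_nw=\xi^Tw-w^T(\xi-\Psi_nw)$ we get $H(w)^2\le\epsilon\max\{\epsilon,H(w)\}+\epsilon^2$. Hence
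\begin{equation}\label{wsmall}
\max\{|w|_1,H(w)\}\le2\epsilon .
\end{equation}

Let $h=\widehat\theta-\theta$, $a=R(\widehat\theta)/\nu$ and $t=t_s(\theta)$, and let $J$ index the $s$ entries of $\theta$ of largest modulus. Comparing the values of \eqref{LP} at $\widehat\theta$ and $\theta$ gives
$$
|h_{J^c}|_1-|h_J|_1+(2\gamma+1)a\le2t+(2\gamma+1)b .
$$
Set $y=|h_{J^c}|_1/(1+\gamma)$. We have $|\Psi_nh|_\infty\le\nu(a+b)$. Thus $|h_J|_1\le a+b$ if $h\in C_J$, and $|h_J|_1\le y$ otherwise. In both cases $|h_J|_1\le y+a+b$, and the last display implies $\gamma(y+2a)\le2t+(2\gamma+2)b$. Therefore
\begin{align*}
d:=|h|_1+a+b&\le(2+\gamma)(y+2a)+2b\\
&\le(2+4/\gamma)t+(2\gamma+8+4/\gamma)b\le(C_\gamma-2)\big(\epsilon+t_s(\theta^*)\big),
\end{align*}
where we used $t\le t_s(\theta^*)+|w|_1$. Also $H(h)^2\le|h|_1(a+b)\le d^2$. Since $\Delta=h+w$, the claim follows from \eqref{wsmall}.\hfill$\square$

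\section{The Critical Exponent}

For $m\ge2$, let $q=m/(m-1)$ and let $\eta=\eta_m$ be a symmetric $q$-stable variable, $\E e^{it\eta}=e^{-|t|^q}$. We use two classical facts, see Zolotarev (1986) or Samorodnitsky and Taqqu (1994). First,
\begin{equation}\label{mom}
\E|\eta|^r=\frac{2^r\,\Gamma((1+r)/2)\,\Gamma(1-r/q)}{\sqrt\pi\,\Gamma(1-r/2)},\qquad0<r<q .
\end{equation}
Second, for $m_1>m$, the variable $\eta_{m_1}$ has the law of $\eta_m$ multiplied by an independent positive variable whose support is the whole half-line.

Let $\tau_m(x)$ be defined by $\xP(|\eta|>\tau_m(x))=x$. For $0<\delta\le1$, put
\begin{equation}\label{L}
L_m(\delta)=\frac1{\E|\eta|}\int_0^\delta\tau_m(x)\,dx
=\frac{\min_{\tau\ge0}\{\delta\tau+\E(|\eta|-\tau)_+\}}{\E|\eta|}.
\end{equation}
This is the share of $\E|\eta|$ carried by the largest fraction $\delta$ of the values. For $0<\delta<1$, the {\em critical exponent} is
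$$
m^*(\delta,\gamma)=\inf\Big\{m\ge2:\ L_m(\delta)>\frac1{2+\gamma}\Big\}.
$$

\begin{lmm}\label{stable}
\begin{enumerate}[(i)]
\item $\E|\eta|\ge m/2$, and $\xP(|\eta|>t)\le\E\min\{\eta^2/t^2,1\}\le3t^{-q}$ for all $t>0$.
\item $L_m(\delta)\ge1-6\log(1/\delta)/m$.
\item For $\delta<1$, the map $m\mapsto L_m(\delta)$ is strictly increasing. Hence $L_m(\delta)>\rho$ for $m>m^*$ and $L_m(\delta)<\rho$ for $2\le m<m^*$.
\item $m^*(\delta,\gamma)\sim\log(1/\delta)/\log(2+\gamma)$ as $\delta\to0$.
\end{enumerate}
\end{lmm}

\noindent{\bf Proof.} (i) By \eqref{mom}, $\E|\eta|=(2m/\pi)\Gamma(1+1/m)$, and $\Gamma\ge0.88$ on $[1,2]$. If $Z$ is standard normal and independent of $\eta$, then
$$
\E e^{-\eta^2/(2t^2)}=\E e^{iZ\eta/t}=\E e^{-|Z/t|^q}\ge1-t^{-q}.
$$
It remains to use $\min\{x^2,1\}\le3(1-e^{-x^2/2})$.

(ii) By (i), $\tau_m(x)\le(3/x)^{1/q}\le3/x$. Thus $(1-L_m(\delta))\E|\eta|\le3\log(1/\delta)$.

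(iii) Write $\bar\eta_m=\eta_m/\E|\eta_m|$. For $m_1>m$, the variable $\bar\eta_{m_1}$ is distributed as $S\bar\eta_m$, with an independent $S>0$ of mean one and full support. Jensen's inequality in $S$ gives $\E(|\bar\eta_{m_1}|-\tau)_+>\E(|\bar\eta_m|-\tau)_+$ for every $\tau>0$. Apply this at the minimizing $\tau$ for $\bar\eta_{m_1}$, which is positive because $\delta<1$.

(iv) Let $\widetilde\xP$ have density $|\eta|/\E|\eta|$. By \eqref{mom}, $\widetilde\E|\eta|^{t/m}\to1/(1-t)$ for $|t|<1$ as $m\to\infty$. So, under $\widetilde\xP$, the variable $m^{-1}\log|\eta|$ converges in law to a standard exponential variable. The bound $\tau_m(\delta)\le3/\delta$ and the choice $\tau=1/\delta$ in \eqref{L} give
$$
\widetilde\xP(|\eta|>3/\delta)\le L_m(\delta)\le2/m+\widetilde\xP(|\eta|>1/\delta).
$$
Hence $L_m(\delta)\to e^{-x}$ if $m=\log(1/\delta)/x$ with $x>0$ fixed and $\delta\to0$. Now use (iii).\hfill$\square$
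\medskip

The next result is the core of the paper. A stable combination of points of $K$ has stable coordinates. If its $\ell_1$ norm were large, concentration would force its $s$ largest coordinates to carry at least a share close to $L_m(s/p)$ of this norm. Inequality \eqref{q1} only allows a share close to $\rho$.

\begin{prpstn}\label{key}
Let $\X$ be non-random, $\nu\le\kappa(s)$, $m\ge2$, and $g=L_m(s/p)-\rho>0$. Then every random vector $\zeta\in\R^p$ satisfies
$$
\|W(\zeta)\|_m\le\frac{36}{g^2}\max_k\|\zeta_k\|_m .
$$
\end{prpstn}

\noindent{\bf Proof.} We first show that, for all $v_1,\dots,v_N\in K$ and all weights $w_j\ge0$ with sum one,
\begin{equation}\label{lattice}
\sum_{k=1}^pa_k\le\frac{36}{g^2},\qquad\text{where}\quad a_k=\Big(\sum_jw_j|v_{jk}|^q\Big)^{1/q}.
\end{equation}
Let $Z_j$ be independent with the law of $w_j^{1/q}\eta$, and put $G=\sum_jZ_jv_j$. By stability, $G_k$ has the law of $a_k\eta$. Thus
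\begin{equation}\label{Adef}
A:=\E|G|_1=\E|\eta|\sum_ka_k\ge\frac m2\sum_ka_k .
\end{equation}
We may assume that $A>0$.

{\it Step 1: concentration.} Let $Z_j'$ be the projection of $Z_j$ onto $[-1,1]$, and $G'=\sum_jZ_j'v_j$. By Lemma \ref{stable}(i),
$$
\sum_j\E Z_j'^2\le3,\qquad\sum_j\E|Z_j-Z_j'|\le\int_1^\infty3x^{-q}\,dx=3(m-1).
$$
The $Z_j'$ are independent and centered, and $H$ is a Euclidean seminorm with $H(v_j)\le1$. Hence
\begin{equation}\label{HG}
\E H(G)\le\sqrt3+3(m-1)\le3m .
\end{equation}
Let $f$ be $1$-Lipschitz for the $\ell_1$ norm. As $|v_j|_1\le1$, the Efron--Stein inequality gives ${\rm Var}\,f(G')\le3$, and $\E|f(G)-f(G')|\le3(m-1)$. Therefore
\begin{equation}\label{conc}
\E\big(\E f(G)-f(G)\big)_+=\tfrac12\E|f(G)-\E f(G)|\le\tfrac{\sqrt3}2+3(m-1)\le3m .
\end{equation}

{\it Step 2: the mass of the largest coordinates.} Put $F_\tau=\sum_k(|G_k|-\tau)_+$, which is a $1$-Lipschitz function of $G$. Applying \eqref{L} to each coordinate, we get for every $\tau\ge0$
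\begin{equation}\label{share}
s\tau+\E F_\tau=\sum_k\Big(\frac sp\,\tau+\E(|G_k|-\tau)_+\Big)\ge L_m(s/p)A .
\end{equation}
The function $\tau\mapsto\E F_\tau$ decreases continuously from $A$ to $0$. Let $I=\lceil2/g\rceil\le3/g$, and choose $0=\tau_0<\tau_1<\dots<\tau_I=\infty$ with $\E F_{\tau_i}=(1-i/I)A$, where $F_\infty=0$. If $\tau_{i-1}\le\tau\le\tau_i$, then $F_\tau\ge F_{\tau_i}$ and $\E F_{\tau_i}\ge\E F_\tau-A/I$. So, simultaneously for all $\tau\ge0$,
$$
F_\tau\ge\E F_\tau-\frac AI-\sum_{i=1}^{I-1}(\E F_{\tau_i}-F_{\tau_i})_+ .
$$
Together with \eqref{top}, \eqref{conc} and \eqref{share}, this gives
$$
\E T_s(G)\ge\big(L_m(s/p)-1/I\big)A-3m(I-1).
$$
On the other hand, \eqref{q1} and \eqref{HG} give $\E T_s(G)\le\rho A+3m$. It follows that $gA/2\le3mI\le9m/g$. In view of \eqref{Adef}, this proves \eqref{lattice}.

{\it Step 3: duality.} Assume that $\lambda=\max_k\|\zeta_k\|_m$ is finite. By monotone convergence, it suffices to bound $W'=\max_j\zeta^Tv_j$ for a finite set $\{v_1,\dots,v_N\}\subset K$ containing $0$. We have $0\le W'\le|\zeta|_\infty$, so $\E W'^m$ is finite, and we may assume that it is positive. Let $\hat\jmath$ be the first maximizing index, and set $w_j=\E[W'^m\one\{\hat\jmath=j\}]/\E W'^m$. Since $(m-1)q=m$, H\"older's inequality gives
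$$
\E W'^m=\sum_k\E\big[\zeta_kW'^{m-1}v_{\hat\jmath k}\big]
\le\lambda\sum_k\big(\E[W'^m|v_{\hat\jmath k}|^q]\big)^{1/q}
=\lambda(\E W'^m)^{1/q}\sum_ka_k .
$$
Dividing by $(\E W'^m)^{1/q}$ and using \eqref{lattice} completes the proof.\hfill$\square$

\section{Bounds on the estimation and prediction errors}

Both errors are measured by
$$
\mathcal E=\max\Big\{\nu|\Delta|_1,\ \sqrt{\nu\,\Delta^T\Psi_n\Delta}\Big\}.
$$
Thus $\mathcal E\le x$ means that $|\Delta|_1\le x/\nu$ and $\Delta^T\Psi_n\Delta\le x^2/\nu$.

\begin{thrm}\label{main}
Let $|J(\beta^*)|\le s$ and $m\ge2$, and let $(\X,{\bf U})$ have any joint distribution.
\begin{enumerate}[(i)]
\item If $g=L_m(s/p)-1/(2+\gamma)>0$, then almost surely on $\{\nu\le\kappa(s)\}$,
\begin{equation}\label{main1}
\|\mathcal E\|_{m,\X}\le\frac{36\,C_\gamma}{g^2}\,\max_k\|\xi_k\|_{m,\X}.
\end{equation}
One has $g>0$ if $s<p$ and $m>m^*(s/p,\gamma)$, and $g\ge1/4$ if $m\ge24\log(p/s)$.
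\item For every $m\ge2$, and without conditioning on the design,
\begin{equation}\label{main2}
\big\|\mathcal E\,\one\{\nu\le\kappa_{1,0}(s)\}\big\|_m\le C_\gamma\Big(\frac{4p}s\Big)^{1/m}\max_k\|\xi_k\|_m .
\end{equation}
\end{enumerate}
\end{thrm}

\noindent{\bf Proof.} By Proposition \ref{det}, $\mathcal E\le C_\gamma W(\xi)$ whenever $\nu\le\kappa(s)$. The set $K$ depends only on $\X$, so \eqref{main1} follows from Proposition \ref{key} applied to the conditional law of $\xi$. The statements on $g$ follow from Lemma \ref{stable}(ii), (iii) and $\rho<1/2$.

If $\nu\le\kappa_{1,0}(s)$, then \eqref{q2} gives $|v|_2\le2/\sqrt s$ on $K$. Hence $|v|_q\le|v|_1^{1-2/m}|v|_2^{2/m}\le(4/s)^{1/m}$ on $K$, and
\begin{equation}\label{holder}
W(z)^m\le\frac4s\sum_k|z_k|^m\qquad\text{for all }z\in\R^p .
\end{equation}
Taking $z=\xi$ and then expectations proves \eqref{main2}.\hfill$\square$
\medskip

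We now return to the setting of \eqref{GT}.

\begin{crllr}\label{cor}
Let the pairs $(x_i,u_i)$ be independent, $|J(\beta^*)|\le s$ and $0<\alpha<1$. Let $Q^*>0$ be such that the event
$$
\Omega=\Big\{\max_k\frac{d_{kk}^2}n\sum_{i=1}^nx_{ki}^2u_i^2\le Q^*\Big\}
$$
has probability at least $1-\alpha/2$. Consider the bounds
\begin{equation}\label{corb}
|\Delta|_1\le\frac{C}{\nu}\sqrt{\frac{Q^*}n\log\frac{8p}{s\alpha}},\qquad
\Delta^T\Psi_n\Delta\le\frac{C^2Q^*}{\nu n}\log\frac{8p}{s\alpha}.
\end{equation}
\begin{enumerate}[(a)]
\item If each $x_{ki}u_i$ is symmetric, then, outside an event of probability at most $\alpha$, they hold with $C=eC_\gamma$ whenever $\nu\le\kappa_{1,0}(s)$.
\item If each $u_i$ is symmetric given $x_i$, then, outside an event of probability at most $\alpha$, they hold with $C=3000\,C_\gamma$ whenever $\nu\le\kappa(s)$.
\end{enumerate}
\end{crllr}

\noindent{\bf Proof.} Put $\ell=\log(8p/(s\alpha))>2$ and $\zeta=\xi\one_\Omega$. With the convention $0/0=0$,
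$$
|\zeta_k|\le\sqrt{\frac{Q^*}n}\ \frac{|\sum_ix_{ki}u_i|}{(\sum_ix_{ki}^2u_i^2)^{1/2}}.
$$
Condition on the moduli of the summands and apply Khintchine's inequality. This gives $\|\zeta_k\|_m\le\sqrt{mQ^*/n}$ in case (a), and the same bound for $\|\zeta_k\|_{m,\X}$ in case (b).

In case (a), take $m=\ell$. By \eqref{holder} and Markov's inequality,
$$
\xP\big(W(\zeta)>e\sqrt{\ell Q^*/n},\ \nu\le\kappa_{1,0}(s)\big)\le(4p/s)e^{-\ell}=\alpha/2 .
$$
In case (b), take $m=24\ell$, so that $g\ge1/4$. By Proposition \ref{key} and Markov's inequality,
$$
\xP\big(W(\zeta)>576\,e^{1/24}\sqrt{24\ell Q^*/n},\ \nu\le\kappa(s)\big)\le e^{-\ell}\le\alpha/2,
$$
and $576\,e^{1/24}\sqrt{24}<3000$. On $\Omega$ we have $\zeta=\xi$, and Proposition \ref{det} concludes.\hfill$\square$
\medskip

{\it Discussion of Theorem \ref{main}.}
\begin{enumerate}
\item Corollary \ref{cor}(a) with $\nu=\kappa_{1,0}(s)$ has the same estimator and the same assumptions as Theorem 5.1 of Gautier and Tsybakov (2013). It replaces $p$ by $p/s$, up to constants depending on $\gamma$. Part (b) also covers designs with $\kappa_{1,0}(s)=0$. If $\kappa(s)$ and $\nu$ are of order $1/s$ and $Q^*$ is bounded, we obtain the rates $s\sqrt{\log(ep/s)/n}$ and $s\log(ep/s)/n$. These are the minimax rates for Gaussian errors, see Bellec, Lecu\'e and Tsybakov (2018). A restricted eigenvalue condition is sufficient for $\kappa(s)\gtrsim1/s$, by Lemma 4.1 of Gautier and Tsybakov (2013), but we do not require one.

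\item Moving the maximum outside the expectation can gain a power of $p$. Take $n=p$, $\X=\sqrt n\,{\bf I}$, $\D={\bf I}$, $\nu=1/s$, and i.i.d.\ symmetric errors with $\xP(|u_i|>t)=t^{-3}$ for $t\ge1$. Then $Q^*\gtrsim p^{2/3}$, and \eqref{GT} is of order at least $sp^{1/3}\sqrt{\log p/n}$. For $s$ proportional to $p$, inequality \eqref{main2} with $m=2$ gives the order $s/\sqrt n$.

\item Theorem \ref{main} needs neither symmetry nor independence. Suppose that the diagonal entries of $\Psi_n$ are at most one and that, given $\X$, the errors are independent and centered with $\|u_i\|_{m,\X}\le\sigma$. Symmetrization and Khintchine's inequality then give $\|\xi_k\|_{m,\X}\le2\sigma\sqrt{m/n}$. If instead ${\bf U}$ is conditionally centered Gaussian with any covariance matrix, then $\|\xi_k\|_{m,\X}\le\sqrt m\,\|\xi_k\|_{2,\X}$, so only the variances of the scores enter the bound.

\item If $\beta^*$ is not exactly sparse, Proposition \ref{det} shows that all the bounds remain true for $(\mathcal E-C_\gamma\nu\,t_s(\theta^*))_+$ in place of $\mathcal E$.

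\item The estimator does not use $m$, $\alpha$ or the noise level. It does need a lower bound $\nu$ for $\kappa(s)$, so, unlike the Square-root Slope, it does not adapt to $s$. We have not optimized the numerical constants. For moderate $p$, it can be better to insert $W(\xi)\le|\xi|_\infty$ in Proposition \ref{det}.
\end{enumerate}

\section{Lower bounds}

Let $s=\lfloor\delta p\rfloor$, $p\to\infty$ and $\nu=\kappa(s)$. For $m>m^*(\delta,\gamma)$, the constant in \eqref{main1} stays bounded. We now show that no method can lower this exponent. An estimator is here any function of $(\X,{\bf Y})$.

\begin{thrm}\label{lower}
Let $0<\delta<1$ and $2\le m<m^*(\delta,\gamma)$. There exist $c_1,c_2>0$ such that the following holds for all large $p$, with $n=p$, $s=\lfloor\delta p\rfloor$ and $\D={\bf I}$. There are a non-random design with $\max_k(\Psi_n)_{kk}\le1$ and $\kappa(s)\ge c_1/s$, and independent, symmetric, bounded errors with $\max_k\|\xi_k\|_m>0$, for which every estimator $\widetilde\beta$ satisfies
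$$
\sup_{|J(\beta^*)|\le s}\xP\Big(|\widetilde\beta-\beta^*|_1\ge p^{c_2}\,\frac{\max_k\|\xi_k\|_m}{\kappa(s)}\Big)\ge\frac1{12}.
$$
\end{thrm}

\noindent{\bf Proof.} Fix $m_1\in(m,m^*)$. In this proof $q=m_1/(m_1-1)$, $\bar\eta=\eta_{m_1}/\E|\eta_{m_1}|$ and $L=L_{m_1}(\delta)$. By Lemma \ref{stable}(iii), $L<\rho$. Set
$$
\epsilon=\frac{\rho-L}6,\quad c_0=\frac{\delta\epsilon^2}2,\quad N=\lfloor p^{1/(2m_1)}\rfloor,\quad M=p-N,\quad a=\epsilon N^{-1/m_1}.
$$
Then $NM^{-1/m_1}\to0$. Call a vector $z\in\R^N$ {\em flat} if $|z|_\infty\le c_0|z|_q$.

{\it Step 1: sparse variables with nearly stable sums.} Let $\zeta_1,\zeta_2,\dots$ be independent copies of $(2/\delta)^{1/q}b\bar\eta$, where $b$ is an independent Bernoulli variable with mean $\delta/2$. If $|z|_q=1$, then $\sum_lz_l\zeta_l$ has the law of $S\bar\eta$, where $S^q=(2/\delta)\sum_l|z_l|^qb_l$ is independent of $\bar\eta$. We have $\E S^q=1$ and ${\rm Var}(S^q)\le2|z|_\infty/\delta$. In particular, for vectors $z$ of any length,
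\begin{equation}\label{upperq}
\E\Big|\sum_lz_l\zeta_l\Big|\le|z|_q .
\end{equation}
If $z$ is flat and $|z|_q=1$, then $\E|S-1|\le\E|S^q-1|\le\epsilon$. For every $1$-Lipschitz function $f$, we then have
\begin{equation}\label{flat}
\Big|\E f\Big(\sum_lz_l\zeta_l\Big)-\E f(\bar\eta)\Big|\le\epsilon .
\end{equation}
Also, $\E|\zeta_1-\zeta_2|\ge\E|\zeta_1|\ge\delta/2$.

{\it Step 2: discretization.} Let $r_1,\dots,r_M$ be independent copies of $(\zeta_1,\dots,\zeta_N)^T$, and let $A$ be the matrix with rows $r_i^T/M$. Choose $\tau$ such that $\delta\tau+\E(|\bar\eta|-\tau)_+=L$. For $f(x)=|x|$ and $f(x)=(|x|-\tau)_+$, symmetrization, the contraction principle (Ledoux and Talagrand (1991), Theorem 4.12) and \eqref{upperq} give
$$
\E\sup_{|z|_q\le1}\Big|\frac1M\sum_if(r_i^Tz)-\E f(r_1^Tz)\Big|\le\frac4M\,\E\Big|\sum_ir_i\Big|_1\le4NM^{-1/m_1}\to0 .
$$
Lemma \ref{stable}(i) implies $\E\min\{\zeta_1^2/x^2,1\}\le3x^{-q}$, whence
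$$
\xP\Big(\sum_{i,l}A_{il}^2>a^2/4\Big)\le3NM(Ma/2)^{-q}=3\big(2NM^{-1/m_1}/\epsilon\big)^q\to0 .
$$
By Hoeffding's inequality, with probability tending to one, every column of $A$ has at most $s-1$ non-zero entries. For large $p$, we can therefore fix a realization of $A$ with this sparsity, with $\max_l|Ae_l|_2\le a/2$, and for which both suprema above are at most $\min\{\epsilon,\delta/8\}$.

Let $B$ be the $p\times N$ matrix given by $Bz=(az,Az)$. Its columns have at most $s$ non-zero entries. By H\"older's inequality, $a|z|_1\le\epsilon|z|_q$. Step 1 now gives
\begin{equation}\label{B1}
|Bz|_1\le2|z|_q\ \text{ for all }z,\qquad|Be_l-Be_{l'}|_1\ge\delta/4\ \text{ for }l\ne l'.
\end{equation}
By \eqref{top}, $T_s(Az)\le s\tau/M+M^{-1}\sum_i(|r_i^Tz|-\tau)_+$, and $s\tau/M\le\delta\tau+\epsilon$ for large $p$. Using \eqref{flat} and homogeneity, we obtain for all flat $z$
\begin{equation}\label{B2}
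|Bz|_1\ge(1-2\epsilon)|z|_q,\qquad T_s(Bz)\le(L+4\epsilon)|z|_q .
\end{equation}

{\it Step 3: the design.} Each $v\in\R^p$ can be written uniquely as $v=Bz+(0,w)$ with $z\in\R^N$ and $w\in\R^M$. Define $\X v=(z,\sqrt p\,w)$. The last $M$ columns of $\X$ have squared norm $p$. The $l$th column, $l\le N$, has squared norm $(1+p|Ae_l|_2^2)/a^2\le a^{-2}+p/4\le p$ for large $p$. Thus $(\Psi_n)_{kk}\le1$ for all $k$.

Let $v\in C_J$ with $|J|\le s$, and put $y=p|\Psi_nv|_\infty=|\X^T\X v|_\infty$. The scalar products of $\X^T\X v$ with $Be_l$ and with $(0,e_i)$ equal $z_l$ and $pw_i$. Hence
$$
|z|_\infty\le2y,\qquad|w|_1\le y .
$$
If $z$ is not flat, then $|z|_q\le2y/c_0$. If $z$ is flat, then \eqref{B2} gives
$$
\rho\big((1-2\epsilon)|z|_q-y\big)\le\rho|v|_1\le|v_J|_1\le(L+4\epsilon)|z|_q+y .
$$
As $\rho-L=6\epsilon$ and $\rho<1/2$, this implies $|z|_q\le2y/\epsilon\le2y/c_0$. In both cases $|v|_1\le2|z|_q+y\le5y/c_0$. We conclude that $\kappa(s)\ge c_0/(5p)$, which is at least $c_1/s$ with $c_1=c_0\delta/10$.

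{\it Step 4: the errors.} Let ${\bf U}=(\omega,0)$, where $\omega_1,\dots,\omega_N$ are independent, equal to $1$ and to $-1$ with probability $1/(2N)$ each, and to $0$ otherwise. Then $\xi=(\omega/(ap),0)$, so that
\begin{equation}\label{ratio}
\frac{\max_k\|\xi_k\|_m}{\kappa(s)}\le\frac5{c_0\epsilon}\,N^{1/m_1-1/m}\le\frac\delta8\,p^{-c_2}
\end{equation}
for some $c_2>0$ and all large $p$.

If $\beta^*=Be_l$, then ${\bf Y}=(e_l+\omega,0)$. For $l\ne l'$, the configurations $(\beta^*,\omega)=(Be_l,e_{l'})$ and $(Be_{l'},e_l)$ produce the same data. By \eqref{B1}, any estimator has error at least $\delta/8$ in one of them. Each event $\{\omega=e_{l'}\}$ has probability at least $1/(2eN)$. Summing over the $N(N-1)/2$ pairs, we find an $l$ such that, under $\beta^*=Be_l$, the error is at least $\delta/8$ with probability at least $(N-1)/(4eN)$. This exceeds $1/12$ for large $p$, and \eqref{ratio} completes the proof.\hfill$\square$
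\medskip

Finally, the two parts of Corollary \ref{cor} cannot be merged. If only the products $x_{ki}u_i$ are symmetric, a bound in terms of $\kappa(s)$ must also pay for $\log s$.

\begin{prpstn}\label{endo}
Let $0<\alpha\le1/32$, $1\le\ell\le s$, $h=\lfloor\log_2(\ell/(8\alpha))\rfloor$, $n\ge p+\ell h$ and $\D={\bf I}$. For every estimator $\widetilde\beta$, there is a model satisfying the distributional and sparsity assumptions of Corollary \ref{cor}(a) in which
$$
\xP\Big(|\widetilde\beta-\beta^*|_1\ge\frac1{2\kappa(s)}\sqrt{\frac{Q^*h}n}\Big)\ge2\alpha .
$$
For $\ell=1$, the design can be taken non-random and the errors symmetric.
\end{prpstn}

\noindent{\bf Proof.} For $\omega\in\{-1,1\}^\ell$, let $\beta^*=(-\omega,0)$. Let $\varepsilon_{kj}$, $k\le\ell$, $j\le h$, be independent symmetric signs. Put $w_{kj}=1$ if $\varepsilon_{kj}=1$, and $w_{kj}=\sqrt{sh}$ otherwise. Observation $(k,j)$ has regressor $w_{kj}e_k$ and error $\omega_k\varepsilon_{kj}/w_{kj}$. Each $k>\ell$ receives one noiseless observation with regressor $\sqrt{sh}\,e_k$, and the remaining observations are zero. All products of regressors and errors are symmetric, and we can take $Q^*=h/n$.

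Call $k$ blind if $\varepsilon_{kj}=1$ for all $j$. Since $8\alpha\le\ell2^{-h}\le1/2$, exactly one index is blind with probability $\ell2^{-h}(1-2^{-h})^{\ell-1}\ge4\alpha$. The responses of a blind index vanish, so changing the sign of $\omega_k$ leaves the data unchanged. For each such array of signs, the error is therefore at least one for at least half of the vectors $\omega$. By averaging, there is an $\omega$ for which, with probability at least $2\alpha$, exactly one index is blind and the error is at least one.

On this event $\Psi_n$ is diagonal, with one entry $h/n$ and all others at least $sh/n$. Hence $1/\kappa(s)\le\max_{|J|\le s}\sum_{k\in J}(\Psi_n)_{kk}^{-1}\le2n/h$, which gives the claim. For $\ell=1$, the same argument works with $w_{1j}\equiv1$.\hfill$\square$
\medskip

{\it Discussion of the lower bounds.}
\begin{enumerate}
\item Theorems \ref{main} and \ref{lower} show that $m^*(\delta,\gamma)$ is the exact threshold for \eqref{informal} in the range $m\ge2$, and that a linear program reaches it. By Lemma \ref{stable}(iv), it is close to $\log(p/s)/\log(2+\gamma)$ in relative terms when $s/p$ is small. The boundary case $L_m(\delta)=1/(2+\gamma)$ is left open.
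\item The design of Theorem \ref{lower} has columns of norm at most $\sqrt n$ and a sensitivity of order $1/s$. Yet \eqref{holder} must fail for it at $\nu=\kappa(s)$, even with a larger constant. So Theorem \ref{main}(i) cannot be derived from an $\ell_2$ inequality such as \eqref{q2}.
\item Proposition \ref{endo} with $\ell=s$ shows that the conditioning on the design in \eqref{main1} cannot be dropped. With $\ell=1$, it shows that the dependence on $\alpha$ in Corollary \ref{cor}(b) is of the right order.
\end{enumerate}

\end{document}
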